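# A Dichotomy for Pairwise Learning with Ergodic and τ-Mixing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-dependent generalization analysis has recently reached pairwise learning with φ-mixing samples, while weaker forms of dependence, such as τ-mixing, were left open. This paper determines exactly which classes of bounded continuous pairwise losses generalize under such dependence. We prove that the empirical risk converges uniformly for every stationary ergodic process if and only if the class avoids one explicit structure, which we call a collision tree. The same condition is necessary for τ-mixing samples with any prescribed rate, and for the existence of any uniformly consistent risk estimator from ergodic samples. The theorem holds for losses of every order. Unlike in pointwise learning, the condition is strictly stronger than its i.i.d. counterpart: there is a smooth pairwise problem of pseudo-dimension at most two that no algorithm learns from all ergodic processes. We also characterize the processes to which uniform convergence transfers from the i.i.d. case.

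## 1 Introduction

In ranking, metric learning and AUC maximization, the loss depends on two observations and the empirical risk is a U-statistic [Clémençon *et al.*, 2008]. Most generalization analyses of these models assume independent observations. Building on the fractal approach of Şimşekli *et al.* [2020] and Dupuis *et al.* [2023], Liu *et al.* [2025] studied bounded continuous pairwise losses with φ-mixing samples. They measured capacity by a pseudo-metric that maximizes over all matchings of the sample, and they proposed an extension to more general processes, in particular τ-mixing ones.

Behind this proposal lies a basic question: *which pairwise models still generalize when the dependence assumption is weakened or removed?*

For pointwise losses the answer is known. Adams and Nobel [2010] proved that countable VC classes satisfy the uniform law of large numbers for every stationary ergodic process. More generally, van Handel [2013] proved that a bounded separable class that generalizes for all i.i.d. samples does so for all ergodic samples. For U-statistics, the ergodic theorem holds for a single bounded continuous kernel and can fail for a discontinuous one [Aaronson *et al.*, 1996]. To our knowledge, no characterization was available for classes of kernels. Table 1 summarizes the situation.

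| Ref. | Object | Samples | Condition |
|---|---|---|---|
| Adams and Nobel [2010] | Pointwise class | Ergodic | Finite VC dimension (sufficient) |
| van Handel [2013] | Pointwise class | Ergodic | No Boolean σ-independent sequence (exact) |
| Aaronson *et al.* [1996] | One bounded kernel | Ergodic | Almost everywhere continuity (sufficient) |
| Arcones and Giné [1993] | Class of kernels | i.i.d. | Random entropy (exact) |
| Arcones and Yu [1994] | Class of kernels | β-mixing | VC-type entropy (sufficient) |
| Ours | Class of continuous kernels | Ergodic or τ-mixing | No collision tree (exact) |

Table 1: Conditions for convergence of the empirical risk.

This paper makes two main contributions.

- *An exact characterization.* Every class of bounded continuous losses satisfies exactly one of two alternatives (Theorem 1). Either finitely many empirical frequencies certify uniform convergence to any given accuracy, or the class contains a collision tree and fails on arbitrarily fast τ-mixing samples. As a consequence, bounded covering numbers in the matching pseudo-metric of Liu *et al.* [2025] suffice for all ergodic samples (Corollary 1).
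- *A separation from pointwise learning.* We identify the processes for which the i.i.d. condition remains sufficient (Theorem 2). We also construct a pairwise problem that is learnable at rate $n^{-1/2}$ from i.i.d. samples but has no consistent learner for ergodic samples (Theorem 3).

## 2 Related Work

### 2.1 Generalization for Pairwise Learning

**Independent Samples.** Uniform laws for U-statistics were developed by Nolan and Pollard [1987] and Arcones and Giné [1993]. Livni and Mansour [2019] and Coregliano and Malliaris [2024] characterized distribution-free convergence by the VC dimensions of the classes obtained by fixing all arguments but one. The i.i.d. part of Theorem 2 is the analogous statement without uniform rates.

**Dependent Samples.** Arcones and Yu [1994] treated U-processes under β-mixing, and Duchemin *et al.* [2023] proved concentration inequalities for uniformly ergodic Markov chains. For general ergodic processes, Dehling *et al.* [2023] and Giraudo [2023] gave further sufficient conditions and counterexamples for a single kernel. The fact that dependence can bias a U-statistic forever is due to Aaronson *et al.* [1996]. Our contribution is to find the one structure responsible for it in classes of continuous losses.

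### 2.2 Learning Theory With Ergodic Samples

**Combinatorial Dichotomies.** The closest result is that of van Handel [2013], which essentially contains the pointwise case of Theorem 1. We use it in the proof of Theorem 2. Infinite trees also serve as obstructions in universal learning [Bousquet *et al.*, 2021]. The idea of embedding a canonical counterexample into every bad instance is familiar from the Glimm–Effros dichotomy [Harrington *et al.*, 1990].

**Impossibility Results.** A standard way to defeat an estimator is to build an ergodic process that imitates other processes for longer and longer periods, see e.g., Adams and Nobel [1998]. We apply this method to collision trees.

## 3 Preliminaries

This section describes the learning problem and defines collision trees.

### 3.1 Pairwise Learning in Stationary Processes

Let $(\mathcal Z,d)$ be a complete separable metric space and $\mathcal W$ any parameter set. We consider losses $\ell(\mathbf w,\mathbf z_1,\dots,\mathbf z_m)$ of a fixed order $m\ge1$. Pairwise learning is the case $m=2$, and triplet losses have $m=3$. For a Borel probability measure $Q$, put
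$$R_Q(\mathbf w)=\int \ell(\mathbf w,\cdot)\,\mathrm dQ^m .$$
We write $Qf$ for $\int f\,\mathrm dQ$ and $[q]$ for $\{1,\dots,q\}$. For a finite Borel partition $\Pi$, put $\|Q-P\|_\Pi=\sum_{A\in\Pi}|Q(A)-P(A)|$.

Let $\{\mathbf z_t\}_{t\in\mathbb Z}$ be stationary with marginal $P$, and let $P_n$ be the empirical measure of $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$. The empirical risk $R_n(\mathbf w)$ is the average loss over all $m$-tuples of distinct indices. The worst-case generalization error is
$$\mathcal G_n=\sup_{\mathbf w\in\mathcal W}|R_n(\mathbf w)-R_P(\mathbf w)|.$$
It bounds the error along the trajectory of every algorithm that stays in $\mathcal W$.

**Definition 1.** *[Dedecker and Prieur, 2005] The τ-mixing coefficients are*
$$\tau(k)=\sup_{q\ge1}\ \sup_{k\le t_1<\dots<t_q}\frac1q\,E\,W_1\Big(\mathrm{Law}(\mathbf z_{t_1},\dots,\mathbf z_{t_q}\mid \mathbf z_s,\,s\le0),\ \mathrm{Law}(\mathbf z_{t_1},\dots,\mathbf z_{t_q})\Big),$$
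*where $W_1$ is the Wasserstein distance for the sum metric on $\mathcal Z^q$.*

**Definition 2.** *A stationary ergodic process is pair-regular if, for every Borel set $A\subset\mathcal Z^2$,*
$$\frac1{n^2}\sum_{i,j\le n}\mathbb P\big((\mathbf z_i,\mathbf z_j)\in A\big)\to P^2(A).$$

Every β-mixing process, and hence every φ-mixing process, is pair-regular, because the law of $(\mathbf z_0,\mathbf z_k)$ tends to $P^2$ in total variation.

### 3.2 Collision Trees

Let $D_k=[m2^k]$, and give $K=\prod_{k\ge1}D_k$ the product topology. The $k$-th digit of $x\in K$ is $x(k)$. Strings $x_1,\dots,x_m$ are *split before* $k$ if, for every $j<k$, the digits $x_1(j),\dots,x_m(j)$ are pairwise distinct. Write $\mathcal L=\{\ell(\mathbf w,\cdot):\mathbf w\in\mathcal W\}$.

**Definition 3.** *A collision tree consists of numbers $\alpha<\beta$, continuous maps $u_1,\dots,u_m:K\to\mathcal Z$, and functions $h_{k,i}$ for $k\ge1$ and $i\in D_k$, all in $\mathcal L$ or all in $1-\mathcal L$, with the following property. Whenever $x_1,\dots,x_m$ are split before $k$,*
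$$h_{k,i}\big(u_1(x_1),\dots,u_m(x_m)\big)\ \begin{cases}\ge\beta&\text{if }x_1(k)=\dots=x_m(k)=i,\\ \le\alpha&\text{if }x_1(k),\dots,x_m(k),i\text{ are pairwise distinct.}\end{cases}$$

For $m=2$, one may view the digits as successive hash values. The function $h_{k,i}$ detects that two observations first collide at level $k$, in bucket $i$. It is unconstrained on pairs that have collided earlier. The definition involves no probability distribution.

## 4 Main Results

We use a single assumption throughout.

**Assumption 1.** *Each $\ell(\mathbf w,\cdot):\mathcal Z^m\to[0,1]$ is continuous and symmetric.*

Symmetry is only a normalization, since symmetrizing the loss changes neither risk. We need no Lipschitz condition and no regularity in $\mathbf w$. The error $\mathcal G_n$ is measurable because it is a supremum of continuous functions of the sample.

### 4.1 The Dichotomy for Loss Classes

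**Theorem 1.** *Under Assumption 1, let $(\rho_k)$ be any positive non-increasing sequence. The following are equivalent.*

- *(a) $\mathcal G_n\to0$ almost surely for every stationary ergodic process.*
- *(b) $\mathcal G_n\to0$ in probability for every stationary ergodic process with $\tau(k)\le\rho_k$ for all $k\ge1$.*
- *(c) There are estimators $\hat R_n(\mathbf w)$, measurable in the sample, such that $\sup_{\mathbf w}|\hat R_n(\mathbf w)-R_P(\mathbf w)|\to0$ in outer probability for every stationary ergodic process.*
- *(d) For every $P$ and $\epsilon>0$ there are a finite Borel partition $\Pi$ and $\delta>0$ such that every probability measure $Q$ with $\|Q-P\|_\Pi\le\delta$ satisfies $\sup_{\mathbf w}|R_Q(\mathbf w)-R_P(\mathbf w)|\le\epsilon$.*
- *(e) There is no collision tree.*

The proof is given in *Technical appendices A.1–A.4*. The main step is (e)⇒(d). A failure of (d) yields only an average excess of loss, on sets that may be very thin. We pass to an exchangeable limit array and use it to turn this excess into the exact pattern of Definition 3.

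**Remark 1.** The equivalence of (a) and (b) answers the τ-mixing question at the level of uniform convergence. Even superexponential τ-mixing admits no more loss classes than ergodicity does. Condition (d) is deterministic, so it also applies to non-stationary or reweighted samples whose frequencies converge.

**Remark 2.** Many standard models have no collision tree. For $m=2$,
$$|R_Q(\mathbf w)-R_P(\mathbf w)|\le2\sup_{\mathbf z}|(Q-P)\ell(\mathbf w,\mathbf z,\cdot)|.$$
By van Handel [2013], it therefore suffices that the functions $\ell(\mathbf w,\mathbf z,\cdot)$, indexed by both $\mathbf w$ and $\mathbf z$, have finite pseudo-dimension. Section 5 shows that finite pseudo-dimension of $\mathcal L$ itself does not suffice.

Theorem 1 also gives a role to the pseudo-metric of Liu *et al.* [2025]. For $m=2$, let
$$d_{\mathbf Z}(\mathbf w,\mathbf w')=\max_M\frac1{\lfloor n/2\rfloor}\sum_{\{i,j\}\in M}|\ell(\mathbf w,\mathbf z_i,\mathbf z_j)-\ell(\mathbf w',\mathbf z_i,\mathbf z_j)|,$$
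where $M$ ranges over families of $\lfloor n/2\rfloor$ disjoint pairs of indices.

**Corollary 1.** *Under Assumption 1 with $m=2$, suppose that for every $\delta>0$ the covering numbers $\mathcal N(\mathcal W,d_{\mathbf Z},\delta)$ are bounded over all finite samples $\mathbf Z$. Then $\mathcal G_n\to0$ almost surely for every stationary ergodic process.*

The proof is in *Technical appendix A.6*. The corollary becomes false if the maximum over matchings is replaced by the usual average over all pairs (Remark 4).

### 4.2 Processes That Preserve the I.I.D. Condition

**Theorem 2.** *Under Assumption 1 with $m=2$, the following are equivalent.*

- *(a) $\mathcal G_n\to0$ in probability for every i.i.d. process.*
- *(b) $\mathcal G_n\to0$ in probability for every pair-regular process.*
- *(c) There is no collision tree in which $u_1$ is constant.*

*Moreover, for every stationary ergodic process that is not pair-regular, there is a class satisfying Assumption 1 and (a) for which $\mathcal G_n$ does not tend to zero in probability.*

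The proof is given in *Technical appendix A.5*. Thus φ-mixing samples require the absence of trees with a constant map, whereas τ-mixing samples require the absence of all trees.

**Remark 3.** Exponential α-mixing does not imply pair-regularity. Take infinitely many independent copies of a symmetric two-state Markov chain with correlation $1/2$. The product chain has the same spectral gap, so it is exponentially α-mixing. The coordinates of $\mathbf z_0$ and $\mathbf z_k$ agree with frequency $1/2+2^{-k-1}$, whereas this frequency is $1/2$ under $P^2$.

## 5 An Example

In this section $m=2$ and $\mathcal Z=[0,1]$. For finite digit strings $s$, choose nondegenerate closed intervals $I_s$ and open intervals $J_s\supset I_s$ whose lengths tend to zero with the length of $s$. Choose them so that the intervals $J_{si}$ are disjoint subsets of $I_s$, starting from $I_\emptyset=[0,1]$. Let $b_s$ be a smooth function with values in $[0,1]$ that equals $1$ on $I_s$ and $0$ outside $J_s$. Define
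$$h_k(z,z')=\sum_{(s,t)}b_s(z)\,b_t(z'),$$
where the sum runs over the pairs of strings of length $k$ whose first agreement is at position $k$. The losses are $\ell_k=1-h_k$ for $k\ge1$, together with $\ell_0\equiv5/8$.

**Theorem 3.** *This class has pseudo-dimension at most two, and:*

- *(i) $E\mathcal G_n\le\sqrt{2/n}$ for every i.i.d. process.*
- *(ii) For every positive non-increasing $(\rho_k)$, there is a stationary ergodic process with $\tau(k)\le\rho_k$ for which $\mathcal G_n$ does not tend to zero in probability.*
- *(iii) No learning rule has excess risk tending to zero in probability for every stationary ergodic process.*

The proof is in *Technical appendix A.6*. For countable classes of bounded pointwise losses, (ii) and (iii) are impossible when the pseudo-dimension is finite [van Handel, 2013].

**Remark 4.** The functions $h_k$ are positive on disjoint sets. On any sample, all but finitely many vanish, and at most $1/\delta$ have average above $\delta$. Hence the covering numbers for the average over all pairs are at most $2+1/\delta$.

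## 6 Conclusions

This paper characterized the classes of bounded continuous losses that generalize from ergodic or τ-mixing samples. For pairwise losses, it also characterized the processes that preserve uniform convergence from the i.i.d. case. The results are qualitative, as they must be under ergodicity alone, since the ergodic theorem has no universal rate. Two questions remain open here: the exact condition on a class under α-mixing, and the corresponding dichotomy for losses that are only measurable.

## Technical Appendix

The implication (d)⇒(a) of Theorem 1 follows from Birkhoff's theorem for the cells of $\Pi$ and the bound $|R_n-R_{P_n}|\le m^2/n$. Clearly (a) implies (b) and (c). We prove (e)⇒(d) in A.1–A.3, and show in A.4 that a collision tree contradicts both (b) and (c).

### A.1 Slices of the Loss Class

A *slice* of $\mathcal L$ is the class of functions of one variable obtained by fixing the first $m-1$ arguments.

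**Lemma 1.** *Let $P$ be a probability measure. If some slice is not totally bounded in $L^1(P)$, there is a collision tree with $u_1,\dots,u_{m-1}$ constant. Otherwise $\mathcal L$ is totally bounded in $L^1(P^m)$.*

*Proof.* Suppose a slice contains a sequence that is separated in $L^1(P)$. By dominated convergence, it has no pointwise convergent subsequence on a compact set of sufficiently large measure.

Rosenthal's theorem [1974] states that a uniformly bounded sequence with no pointwise convergent subsequence has a subsequence $(f_j)$ and levels $\alpha<\beta$ such that every finite choice between $f_j\le\alpha$ and $f_j\ge\beta$ is realized at some point. By compactness, there is then a compact set $L$ on which no $f_j$ takes a value in $(\alpha,\beta)$, and on which the continuous map $\psi=(\mathbf 1\{f_j\ge\beta\})_j$ is onto $\{0,1\}^{\mathbb N}$. By Zorn's lemma, take $L$ minimal.

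If $O\subset L$ is nonempty and relatively open, then $\psi(L\setminus O)$ is a proper closed set. Hence $\psi(O)$ contains a cylinder.

Start from $O_\emptyset=L$. Given sets $O_s$ for the strings of length $k-1$, choose distinct indices $j_i$, $i\in D_k$, beyond the coordinates of all these cylinders. Each $O_s$ contains a nonempty relatively open set $O_{si}$ on which $f_{j_i}\ge\beta$ and $f_{j_l}\le\alpha$ for $l\ne i$. We may take it of diameter at most $1/k$ and with closure in $O_s$. These nested sets define a continuous map $u_m$. The fixed arguments give $u_1,\dots,u_{m-1}$, and the loss with slice $f_{j_i}$ gives $h_{k,i}$.

Now suppose all slices are totally bounded. It suffices to treat countable $\mathcal L$. Let $E_p$ be the conditional expectations for refining finite partitions that generate the Borel sets. For every $\mathbf z\in\mathcal Z^{m-1}$,
$$e_p(\mathbf z)=\sup_{h\in\mathcal L}\|h(\mathbf z,\cdot)-E_ph(\mathbf z,\cdot)\|_{L^1(P)}\to0 .$$
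By symmetry and dominated convergence, $\sup_h\|h-E_p^{\otimes m}h\|_{L^1(P^m)}\le m\,P^{m-1}e_p\to0$. The operators $E_p^{\otimes m}$ have finite rank, so $\mathcal L$ is totally bounded. ∎

### A.2 Spreading the Deviations

Fix $P$ and $\eta>0$. Call a class $\mathcal H$ of continuous functions $\mathcal Z^m\to[0,1]$ *unstable* if, for all $\Pi$ and $\delta>0$, there are $h\in\mathcal H$ and $Q$ with
$$\|Q-P\|_\Pi\le\delta,\qquad Q^mh>P^mh+3\eta .$$
If a finite union of classes is unstable, then so is one of them, as one sees by taking a common refinement of partitions. Let $d_{\rm BL}$ be the bounded Lipschitz metric for weak convergence.

**Lemma 2.** *If $\mathcal H$ is unstable and $s>0$, there is a random pair $(h,Q)$, taking finitely many values, such that $h\in\mathcal H$ and*
$$d_{\rm BL}(Q,P)<s,\qquad Q^mh\ge P^mh+\eta,\qquad EQ\le2P .$$

*Proof.* Let $\mathcal D\subset L^1(P)$ consist of the probability densities $f$ for which $Q=fP$ satisfies $d_{\rm BL}(Q,P)<s/2$ and $Q^mh>P^mh+2\eta$ for some $h\in\mathcal H$.

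We claim that for all $\Pi$ and $\delta$ there is $f\in\mathcal D$ with $\|fP-P\|_\Pi\le6\delta$. By refining $\Pi$ and decreasing $\delta$, we may assume that $4m\delta<\eta$ and that $\|Q-P\|_\Pi\le6\delta$ implies $d_{\rm BL}(Q,P)<s/2$.

For $A\in\Pi$, choose a compact set $K_A\subset A$, equal to the support of $P|_{K_A}$, so that $P(\bigcup_A K_A)>1-\delta$. Apply instability to the partition formed by the sets $K_A$ and the remainder. Condition the resulting measure on $\bigcup_A K_A$, which changes it by at most $4\delta$ in variation norm. The new measure $Q'$ satisfies
$$\|Q'-P\|_\Pi\le6\delta,\qquad (Q')^mh>P^mh+2\eta .$$
Next, replace each point $z\in K_A$ by the measure $P$ conditioned on $K_A\cap B(z,t)$. This gives an absolutely continuous measure with the same masses on the sets $K_A$. It tends weakly to $Q'$ as $t\to0$. Since $h$ is continuous, the claim follows.

Bounded functions are uniform limits of simple functions, so the constant $1$ lies in the weak closure of $\mathcal D$ in $L^1(P)$. By Mazur's theorem, for any $\epsilon>0$ there is a finite convex combination $\bar f=\sum_j\lambda_jf_j$ of elements of $\mathcal D$ with $\|\bar f-1\|_1\le\epsilon^2/3$.

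For $N=\{\bar f>3/2\}$ we have $\int_N\bar f\,\mathrm dP\le\epsilon^2$. The indices with $\int_Nf_j\,\mathrm dP>\epsilon$ therefore have total weight at most $\epsilon$. Discard them, renormalize the weights, and condition each remaining $f_jP$ on $N^c$. This changes each measure by at most $2\epsilon$ in norm and gives $EQ\le\frac32(1-\epsilon)^{-2}P$. Take $\epsilon$ small. ∎

### A.3 Construction of a Collision Tree

Assume that (d) fails. Then $\mathcal L\cup(1-\mathcal L)$ is unstable for some $P$ and $\eta$. Hence one of the two classes is unstable, and we call it $\mathcal H$. By Lemma 1, we may assume that $\mathcal H$ is totally bounded in $L^1(P^m)$.

By repeated finite subdivision, we obtain nested unstable subclasses $\mathcal H_r$ of diameter at most $1/r$. Thus there is a Borel function $h^*:\mathcal Z^m\to[0,1]$ with
$$\sup_{h\in\mathcal H_r}\|h-h^*\|_{L^1(P^m)}\le1/r. \tag{1}$$
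Let $(h^{(r)},Q^{(r)})$ be given by Lemma 2 for $\mathcal H_r$ and $s=1/r$. Since $EQ^{(r)}\le2P$, approximation in $L^1(P)$ by continuous functions gives
$$E|Q^{(r)}f-Pf|\to0\quad\text{for every bounded Borel }f. \tag{2}$$

**The limit array.** Given $(h^{(r)},Q^{(r)})$, draw points $z^c_j$, for $c\in[m]$ and $j\ge1$, independently from $Q^{(r)}$. Consider the array with entries
$$\big(z^1_{j_1},\dots,z^m_{j_m},\,h^{(r)}(z^1_{j_1},\dots,z^m_{j_m})\big).$$
These arrays are tight, so we pass to a subsequence that converges in law. The limit is invariant under separate permutations of the $m$ indices, and its points $z^c_j$ are i.i.d. with law $P$.

Let $\mathcal I$ be the family of nonempty subsets of $[m]$. The Aldous–Hoover theorem [Kallenberg, 2005, Chapter 7] states that any separately exchangeable array with entries in a Polish space has the law of an array with entries $F(\omega,(\xi^I_{j_I})_{I\in\mathcal I})$. Here $F$ is Borel, $j_I=(j_c)_{c\in I}$, and $\omega$ and all the $\xi$'s are independent and uniform on $[0,1]$.

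Let $g$ be the last component of $F$. Two entries whose indices agree only in coordinate $c$ have the same $c$-th component, and they are conditionally independent given $(\omega,\xi^{\{c\}}_{j_c})$. That component is therefore almost surely a function $\pi_c(\omega,\xi^{\{c\}}_{j_c})$. By the law of large numbers, $\pi_c(\omega,\cdot)$ maps Lebesgue measure to $P$ for almost every $\omega$.

By Lemma 2 and (1), $Eg\ge P^mh^*+\eta$. Hence there are $\alpha<\beta$ such that
$$S_\omega=\Big\{\xi\in[0,1]^{\mathcal I}:\ g(\omega,\xi)>\beta,\ \ h^*\big(\pi_1(\omega,\xi^{\{1\}}),\dots,\pi_m(\omega,\xi^{\{m\}})\big)<\alpha\Big\}$$
has positive measure for a set of $\omega$ of positive measure.

**Patterns.** A *pattern* $\Gamma$ is a finite $m$-partite hypergraph with vertex set $V$ and no isolated vertices, in which every edge has one vertex in each part. Its *faces* are the nonempty subsets of its edges. For $m=2$, a pattern is a bipartite graph, and its faces are its vertices and edges.

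A *labelling* $\xi$ assigns a number in $[0,1]$ to each face. It determines a point $\xi^e\in[0,1]^{\mathcal I}$ for each edge $e$. For a vertex $v$ in part $c$, write $\pi(\xi_v)=\pi_c(\omega,\xi_v)$. With $\omega$ and the labels independent and uniform, define
$$t_\Gamma(z)=E\Big[\prod_{e}\big(g(\omega,\xi^e)-\beta\big)_+\ \Big|\ \pi(\xi_v)=z_v\text{ for all }v\Big].$$
For bounded Borel functions $f_v$,
$$E\int\prod_e\big(h^{(r)}(z_e)-\beta\big)_+\prod_vf_v(z_v)\,\mathrm d(Q^{(r)})^V\ \longrightarrow\ \int t_\Gamma(z)\prod_vf_v(z_v)\,\mathrm dP^V, \tag{3}$$
where $z_e=(z_v)_{v\in e}$. For continuous $f_v$, this is convergence in law. The general case follows by approximation in $L^1(P)$, since $EQ^{(r)}\le2P$.

From now on, fix $\omega$ with the following three properties:

1. $S=S_\omega$ has positive measure.
2. Each $\pi_c(\omega,\cdot)$ maps Lebesgue measure to $P$.
3. For every pattern $\Gamma$, almost every labelling with all $\xi^e\in S$ satisfies $t_\Gamma((\pi(\xi_v))_v)>0$.

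The third property holds for almost every $\omega$. Indeed, there are countably many patterns, and the product defining $t_\Gamma$ has integral zero over $\{t_\Gamma=0\}$.

Choose refining countable Borel partitions of $[0,1]$ such that each level-$p$ cell, and its image under each $\pi_c$, has diameter at most $1/p$. By martingale convergence, averages of a bounded function over products of cells converge to the function almost everywhere. A *density point* of $S$ is a point of $S$ whose product cells have positive measure and contain a proportion of $S$ tending to one. Almost every point of $S$ is a density point.

Call a family $(O_v)_{v\in V}$ of open sets *live* for $\Gamma$ if the labellings satisfying
$$\pi(\xi_v)\in O_v\ \text{ for all }v,\qquad \xi^e\in S\ \text{ for all }e \tag{4}$$
have positive measure.

For $q\ge m$, let $\Gamma[q]$ have vertices $(v,i)\in V\times[q]$. Its edges are all sets $\{(v_1,i_1),\dots,(v_m,i_m)\}$ with $\{v_1,\dots,v_m\}\in\Gamma$. Let $\Gamma'$ consist of those edges whose indices $i_1,\dots,i_m$ are pairwise distinct.

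**Lemma 3.** *Let $(O_v)$ be live for $\Gamma$, and let $q\ge m$ and $\epsilon>0$. There are $h_1,\dots,h_q\in\mathcal H$ and open sets $O_{v,i}$, of diameter at most $\epsilon$ and with closure in $O_v$, such that:*

- *(i) $(O_{v,i})$ is live for $\Gamma'$;*
- *(ii) $h_i>\beta$ on $\prod_{v\in e}O_{v,i}$ for every edge $e$ of $\Gamma$;*
- *(iii) $h_l<\alpha$ on $\prod_cO_{v_c,i_c}$ for every edge $\{(v_c,i_c)\}_c$ of $\Gamma'$ and every $l\notin\{i_1,\dots,i_m\}$.*

*Proof. Step 1: choosing cells.* The labellings of $\Gamma[q]$ that satisfy (4), with $O_v$ assigned to each $(v,i)$, have positive measure. To see this, replace one vertex at a time by $q$ copies. Given the labels of the faces not containing that vertex, the conditions on its copies are independent. Their conditional probability is thus raised to the power $q$, which preserves positivity.

Choose such a labelling outside the relevant null sets. Then every $\xi^e$ is a density point of $S$. For each $i$, the value of $t_\Gamma\circ\pi$ at $(\xi_{v,i})_v$ is positive and is the limit of its cell averages. So there is $a>0$ such that these $q$ averages are at least $2a$ at all sufficiently fine levels. Put
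$$A=2^{|V|}/a,\qquad \delta=\frac{1}{2|\Gamma'|A^m},$$
where $|\Gamma'|$ is the number of edges.

Fix a level so fine that the cells $C_F$ containing the labels $\xi_F$ have three properties. The above averages are at least $2a$. Each $\pi(C_{v,i})$ lies in $O_v$. For every edge of $\Gamma'$, the set $S$ fills a proportion at least $1-\delta$ of its product cell.

Let $f_{v,i}$ be the $P$-density of the image under $\pi$ of the uniform law on $C_{v,i}$. It is bounded by the reciprocal of the measure of that cell, and
$$\int t_\Gamma(z)\prod_vf_{v,i}(z_v)\,\mathrm dP^V\ge2a. \tag{5}$$

*Step 2: drawing actual configurations.* Let $\Omega_r$ be the event that $Q^{(r)}f_{v,i}\le2$ for all $v$ and $i$. For each $i$, define a measure $\mu_i$ on pairs $(h,z)\in\mathcal H_r\times\mathcal Z^V$ by
$$\mu_i\Phi=E\Big[\mathbf 1_{\Omega_r}\int\Phi(h^{(r)},z)\prod_e\big(h^{(r)}(z_e)-\beta\big)_+\prod_vf_{v,i}(z_v)\,\mathrm d(Q^{(r)})^V\Big].$$
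By (2), (3) and (5), its mass is at least $a$ for large $r$. By the definition of $\Omega_r$ and the bound $EQ^{(r)}\le2P$, its $z_v$-marginal is at most $2^{|V|}f_{v,i}P$.

Draw $(h_i,(z_{v,i})_v)$ from the normalized measures $\mu_i$, independently for $i\in[q]$. Almost surely, $h_i((z_{v,i})_{v\in e})>\beta$ for every edge $e$ of $\Gamma$. The law of $z_{v,i}$ is at most $Af_{v,i}P$.

*Step 3: edges between different configurations.* We define a new labelling $\zeta$ of $\Gamma'$ using independent auxiliary randomness. Draw $\zeta_{v,i}$ from the uniform law on $C_{v,i}$, conditioned on $\pi(\zeta_{v,i})=z_{v,i}$. Its law is then at most $A$ times the uniform law on $C_{v,i}$. For every other face $F$, draw $\zeta_F$ uniformly from $C_F$.

The vertices of an edge $e$ of $\Gamma'$ belong to different, and hence independent, configurations. So the law of $\zeta^e$ is at most $A^m$ times the uniform law on its product cell. It fails to be a density point of $S$ with probability at most $A^m\delta$. Therefore, with probability at least $1/2$, all the points $\zeta^e$ are density points of $S$. On this event, $h^*(z_e)<\alpha$ for every edge $e$ of $\Gamma'$.

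If $l$ is not an index of $e$, then $h_l$ is independent of $z_e$. The law of $z_e$ is at most $CP^m$, with $C$ independent of $r$. By (1),
$$\mathbb P\big(h_l(z_e)\ge\alpha>h^*(z_e)\big)\le C\sup_{h\in\mathcal H_r}P^m(h\ge\alpha>h^*)\to0 .$$
For large $r$, we can thus fix an outcome in which the inequalities of Step 2 hold, all $\zeta^e$ are density points, and all these values $h_l(z_e)$ are below $\alpha$.

*Step 4: the new open sets.* Let $O_{v,i}$ be small balls around the points $z_{v,i}\in O_v$. Continuity gives (ii) and (iii). At a sufficiently fine level, the cell of $\zeta_{v,i}$ is mapped into $O_{v,i}$. Also, $S$ fills more than a proportion $1-1/|\Gamma'|$ of the product cell of each $\zeta^e$. By a union bound, a uniform labelling from these cells satisfies (4) with positive probability. This proves (i). ∎

To finish, start from a single edge $\Gamma_0$ with all $O_v=\mathcal Z$. This family is live because $S$ has positive measure. At stage $k$, apply Lemma 3 with $q=|D_k|$ and $\epsilon=1/k$. Set $\Gamma_k=\Gamma_{k-1}'$ and $h_{k,i}=h_i$.

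Each part of $\Gamma_k$ is indexed by the strings of length $k$, and its edges are the tuples that are split before $k+1$. By completeness, the nested open sets in part $c$ define a continuous map $u_c:K\to\mathcal Z$. Properties (ii) and (iii) give the two conditions in Definition 3. This proves (e)⇒(d). ∎

### A.4 Processes Built From a Collision Tree

Fix a collision tree and put $\gamma=\beta-\alpha$. Choose $k_0$ with $m2^{-k_0}\le\gamma/8$. Let $\tilde u_c(x)$ be the value of $u_c$ after the first $k_0$ digits of $x$ are replaced by $c$. Let $\nu_c$ be the law of $\tilde u_c(x)$ for uniform $x$.

Among $m$ independent uniform strings, two agree at some position beyond $k_0$ with probability at most $\gamma/8$. For $k>k_0$, one of them has digit $i$ at position $k$ with probability at most $\gamma/8$. Hence
$$(\nu_1\otimes\dots\otimes\nu_m)h_{k,i}\le\alpha+\gamma/4. \tag{6}$$
If instead all the $k$-th digits equal $i$, and the earlier digits are independent and uniform, then
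$$E\,h_{k,i}\big(\tilde u_1(x_1),\dots,\tilde u_m(x_m)\big)\ge\beta-\gamma/8. \tag{7}$$

We use polarization to pass to a single marginal. Let $M$ be a symmetric $m$-linear form on $\mathbb R^m$, and put $e_I=|I|^{-1}\sum_{c\in I}e_c$. Then
$$m!\,M(e_1,\dots,e_m)=\sum_{I\in\mathcal I}(-1)^{m-|I|}|I|^mM(e_I,\dots,e_I).$$
With $\kappa=(2m)^{-m}$, it follows that
$$\max_{I\in\mathcal I}|M(e_I,\dots,e_I)|\ge\kappa\,|M(e_1,\dots,e_m)|. \tag{8}$$

**The processes.** Take positions $k_0<k_1<\cdots$ and lengths $1=L_0<L_1<\cdots$. Position $k_j$, $j\ge1$, has *memory* $L_j$, and every other position has memory $1$. Let $(U_{k,t},V_{k,t})$ be independent and uniform on $[0,1]\times D_k$. If position $k$ has memory $L$, set $X_t(k)=V_{k,s}$, where $s$ maximizes $U_{k,s}$ over $t-L<s\le t$.

Each $X_t$ is uniform on $K$. Values of a digit at times pairwise at least $L$ apart are independent. The digit is constant on $[1,n]$ whenever the maximum over the union of the $n$ windows lies in their intersection. This has probability at least $1-2n/L$.

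For $I\in\mathcal I$, put $\mathbf z^I_t=\tilde u_{c_t}(X_t)$, where the $c_t$ are independent of $X$ and i.i.d. uniform on $I$. Each of these finitely many processes is a factor of an i.i.d. sequence, so it is stationary and ergodic.

**Failure of (b).** Choose $n_j$ with $m^2L_{j-1}/(n_j-1)\le\gamma/8$, and set $L_j=4n_j$. By uniform continuity, choose $k_j$ so large that strings agreeing before $k_j$ have images within distance $\rho_{L_j}$ under every $\tilde u_c$.

Resample all underlying variables at times $t\le0$. This gives a copy of the process that is independent of the original past. At time $t\ge1$, the two digit strings agree before $k_j$, where $j$ is least with $L_j>t$. The two observations are therefore within distance $\rho_{L_j}\le\rho_t$. Thus $\tau(k)\le\rho_k$ for all $k$.

Let $F_{j,i}$ be the event that digit $k_j$ equals $i$ throughout $[1,n_j]$, and put $h=h_{k_j,i}$. Define a symmetric form by
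$$M(e_{c_1},\dots,e_{c_m})=\operatorname*{avg}_{t_1,\dots,t_m}E\big[h(\tilde u_{c_1}(X_{t_1}),\dots,\tilde u_{c_m}(X_{t_m}))\mid F_{j,i}\big]-(\nu_{c_1}\otimes\dots\otimes\nu_{c_m})h,$$
where the average is over distinct times in $[1,n_j]$.

All but a fraction $\gamma/8$ of these tuples are pairwise at least $L_{j-1}$ apart, and (7) applies to them. Together with (6), this gives $M(e_1,\dots,e_m)\ge\gamma/2$.

On the other hand, $|M(e_I,\dots,e_I)|\le E[\mathcal G^I_{n_j}\mid F_{j,i}]$, where $\mathcal G^I_n$ is the error for $\mathbf z^I$. The events $F_{j,i}$ are disjoint and have total probability at least $1/2$. By (8),
$$\sum_{I\in\mathcal I}E\,\mathcal G^I_{n_j}\ge\kappa\gamma/4\qquad\text{for all }j .$$
The errors are bounded by one, so (b) fails for some $I$.

**Failure of (c).** Suppose that $\hat R_n$ satisfies (c). Set $k_j=k_0+j$. Let $X^{(j)}$ be obtained from $X$ by freezing all digits from position $k_j$ onward at their values $\theta$ at time $1$. Its law depends only on $L_1,\dots,L_{j-1}$. Given $\theta$, it is stationary and finitely dependent, hence ergodic.

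Let $\mathbf w$ be the parameter of $h_{k_j,\theta(k_j)}$. Write $R^I$ for the risk under $\mathbf z^I$, and $R^{I,\theta}$ for the risk under its frozen version. Apply (8) to the difference of the frozen and unfrozen product integrals. By (6) and (7), for every $\theta$,
$$\max_{I\in\mathcal I}|R^{I,\theta}(\mathbf w)-R^I(\mathbf w)|\ge\kappa\gamma/2 .$$

By (c) and dominated convergence in $\theta$, choose $n_j>n_{j-1}$ with the following property. With probability at least $0.9$, for every $I$, the estimate $\hat R_{n_j}(\mathbf w)$ computed from the frozen data is within $\kappa\gamma/4$ of $R^{I,\theta}(\mathbf w)$. Then set $L_j=20\cdot2^jn_j$.

For the resulting process, $X$ and $X^{(j)}$ differ on $[1,n_j]$ with probability at most
$$\sum_{j'\ge j}2n_j/L_{j'}\le0.1. \tag{9}$$
So for every $j$, with probability at least $0.8$, the estimator errs by at least $\kappa\gamma/4$ on one of the processes $\mathbf z^I$. This contradicts (c) and completes the proof of Theorem 1. ∎

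### A.5 Proof of Theorem 2

Clearly (b) implies (a).

**(a)⇒(c).** Suppose that a tree has $u_1\equiv z$, and put $f_k=h_{k,1}(z,\cdot)$. For $y\in\{1,2\}^{\mathbb N}$, we have $f_k(u_2(y))\ge\beta$ if $y(k)=1$, and $f_k(u_2(y))\le\alpha$ if $y(k)=2$. To see this, take a first string whose earlier digits all equal $3$ and whose $k$-th digit is $1$ or $3$, respectively.

Let $Q$ be the law of $u_2(y)$ for uniform $y\in\{1,2\}^{\mathbb N}$. Infinitely many of the means $Qf_k$ lie on the same side of $(\alpha+\beta)/2$. For any $N$, almost surely one of these positions has all $N$ sampled digits equal to $1$, and another has all equal to $2$. Hence the empirical measure $Q_N$ satisfies
$$\sup_k|(Q_N-Q)f_k|\ge(\beta-\alpha)/2 .$$

Now let $P=(\delta_z+Q)/2$. Generate its sample using $N\sim\mathrm{Bin}(n,1/2)$ draws from $Q$ and $n-N$ copies of $z$. Uniformly in $h$,
$$(P_n^2-P^2)h=\tfrac14(Q_N^2-Q^2)h+\tfrac12(Q_N-Q)h(z,\cdot)+O(|N/n-1/2|).$$
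So (a) fails for $P$ or for $Q$.

**(c)⇒(b).** Fix a pair-regular process. We may assume that $\mathcal W$ is countable, since a supremum of continuous functions on a separable metric space equals the supremum of a countable subfamily.

By Lemma 1, each slice is totally bounded in $L^1(Q)$ for every $Q$. The main theorem of van Handel [2013] states that a countable, uniformly bounded class with this property is covered by finitely many brackets of $L^1(P)$-width $\epsilon$, for every $P$ and $\epsilon>0$.

Thus, for each $z$, there is a finite coloring of $\mathcal W$ such that the oscillation of $\ell(\mathbf w,z,\cdot)$ over each color has $P$-integral at most $\epsilon$. For colorings with at most $N$ colors, this is a Borel condition on $\mathcal Z\times[N]^{\mathcal W}$. By the Jankov–von Neumann theorem [Kechris, 1995, Theorem 18.1], a Borel relation between Polish spaces has a universally measurable selection on its projection.

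For large $N$, we may therefore select the coloring in a Borel way on a set $\mathcal Z_0$ with $P(\mathcal Z_0)>1-\epsilon$. Let $b_j^\pm(z,\cdot)$ be the upper and lower envelopes of color $j$. Set them to zero for empty colors and for $z\notin\mathcal Z_0$.

For a bounded Borel kernel $b$, put $T_n(b)=\int|(P_n-P)b(z,\cdot)|\,\mathrm dP_n(z)$. Then
$$\sup_{h\in\mathcal L}|(P_n^2-P_n\otimes P)h|\le P_n(\mathcal Z_0^c)+\epsilon+\sum_{j\le N}\big(T_n(b_j^+)+T_n(b_j^-)\big).$$
If $b'$ is a finite combination of indicators of rectangles, Birkhoff's theorem gives $ET_n(b')\to0$. For general $b$, pair-regularity gives
$$\limsup_nET_n(b)\le\limsup_nE\,P_n^2|b-b'|+P^2|b-b'|=2P^2|b-b'|,$$
which can be made arbitrarily small. Since $\epsilon$ is arbitrary, $E\sup_h|(P_n^2-P_n\otimes P)h|\to0$. Finally,
$$E\sup_h|(P_n\otimes P-P^2)h|\le\int E\sup_h|(P_n-P)h(\cdot,z)|\,\mathrm dP(z)\to0$$
by finite bracketing, Birkhoff's theorem and dominated convergence.

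**Necessity of pair-regularity.** If the convergence in Definition 2 held for all open sets, it would hold for all closed sets, and then for all Borel sets by regularity of $P^2$. So, for a process that is not pair-regular, it fails on an open set $A$.

Choose continuous functions $0\le g_k\uparrow\mathbf 1_A$, and let $\mathcal L$ consist of their symmetrizations. This class is totally ordered. It satisfies (c), because the functions $f_1$ and $f_2$ found above are incomparable. By monotone convergence,
$$E\mathcal G_n\ge|E\,P_n^2(A)-P^2(A)|-1/n,$$
and the right side does not tend to zero. ∎

### A.6 Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Suppose there is a collision tree, and fix $r\ge2$. For $a\in(\mathbb Z/3\mathbb Z)^r$ and $j\le r$, set
$$(x_a(j),y_a(j))=\begin{cases}(1,1)&\text{if }a_j=0,\\(2,3)&\text{otherwise.}\end{cases}$$
Choose the later digits arbitrarily. Let $\mathbf Z$ list all the points $u_1(x_a)$ and $u_2(y_a)$.

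For $k<l\le r$, match $x_a$ with $y_{a+e}$, where $e_l=0$ and all other coordinates of $e$ equal $1$. Every matched pair is split before $l$. One ninth of the pairs have $a_l=0$ and $a_k=1$. On these pairs, $h_{l,1}\ge\beta$ and $h_{k,1}\le\alpha$.

The parameters of $h_{1,1},\dots,h_{r,1}$ are therefore pairwise at least $(\beta-\alpha)/9$ apart in $d_{\mathbf Z}$. Since $r$ is arbitrary, the covering numbers are unbounded, contrary to the hypothesis. Theorem 1 now applies. ∎

*Proof of Theorem 3.* The rectangles $J_s\times J_t$ used to define the functions $h_k$ are pairwise disjoint, also across different $k$. Hence $\sum_kh_k\le1$, and at each point at most two losses are smaller than $1$. Shattering three points would require four such losses, so the pseudo-dimension is at most two.

For i.i.d. samples, Hoeffding's variance bound [1948] gives $\mathrm{Var}\,R_n(k)\le(2/n)P^2(h_k^2)$. Summing over $k$ yields $E\mathcal G_n^2\le2/n$, which proves (i).

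Let $u(x)$ be the point common to the intervals $I_s$ for the prefixes $s$ of $x$. Then $h_k(u(x),u(y))$ is the indicator that $x$ and $y$ first agree at position $k$. So $u_1=u_2=u$ and $h_{k,i}=h_k$ form a collision tree, and Theorem 1 gives (ii).

For (iii), suppose that a consistent rule exists. Use the digit processes of A.4 with $k_j=j$ and observations $u(X_t)$. Under the frozen process $X^{(j)}$, given $\theta$, two independent draws from the marginal first agree at position $j$ with probability at least $1-\sum_{k\ge1}2^{-k-1}=1/2$. Thus $\ell_j$ has risk at most $1/2$, and $\ell_0$ has excess risk at least $1/8$.

By consistency and dominated convergence, choose $n_j>n_{j-1}$ so that the rule avoids $\ell_0$ on the frozen data with probability at least $0.9$. Set $L_j=20\cdot2^jn_j$. By (9), on the ergodic process $u(X_t)$ the rule avoids $\ell_0$ at every time $n_j$ with probability at least $0.8$.

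For this process, each $\ell_k$ with $k\ge1$ has risk at least $1-2^{-k-1}\ge3/4$, while $\ell_0$ has risk $5/8$. This contradicts consistency. ∎
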